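# The Cost of a Neighbour Budget for Zeroth-Order Oracles in Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in $\mathbb R^d$ estimates the gradient of a function with Lipschitz gradient from exact values measured by itself and its neighbours. The agents keep a safety distance, and the communication range is $A$ times that distance. We determine how much accuracy is lost, in the worst formation, when only the best $m$ neighbours may be read. For every fixed $d\ge2$ and every budget $d\le m<3\cdot2^{d-2}$, the loss factor is $\Theta(A^{2/j})$ for an explicit integer $j=j(d,m)$. In the plane, the best pair loses $\Theta(A)$, while the parallelogram bound of Michael et al. loses $\Theta(A^2)$. In space, three neighbours lose $\Theta(A^2)$, and four or five lose $\Theta(A)$. We also give a consequence for rigid formations minimising Polyak–Łojasiewicz functions.

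## I. INTRODUCTION

A network of agents without gradient sensors can still descend a field by comparing measurements. Its accuracy then depends on the positions of the neighbours that each agent listens to. Collision avoidance keeps these neighbours apart, the communication range keeps them close, and bandwidth limits their number.

Michael, Zelazo, Wood, Manzie and Shames [1] observe that each neighbour confines the gradient to a slab. In the plane they bound the estimation error by the diameter of the parallelogram formed by the best two slabs. In $\mathbb R^d$ they propose using $d$ slabs. They report that, empirically, the remaining neighbours change the bound little. A later paper [2] encloses the intersection of all the slabs in an ellipsoid.

The slab polytope also underlies the growth function of Davydov and Schaback [3], and Davydov [4] uses pivoted QR factorisation to select small stencils that nearly preserve it. These results compare one slab bound with another. Slabs, however, discard the information in differences between neighbours. The best possible error belongs to the theory of Whitney extension. There, Brudnyi and Shvartsman [5] proved a finiteness principle with the sharp number $3\cdot2^{d-1}$, and Fefferman [6] showed that boundedly many data points suffice for near-optimal interpolation at a given point. Thus a large enough budget, depending only on $d$, loses only a constant factor. These theorems do not quantify the loss for smaller budgets.

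In this paper we find the exact order of that loss for every budget $d\le m<3\cdot2^{d-2}$. Its exponent descends a staircase with values among
$$2,\ 1,\ \tfrac23,\ \tfrac12,\ \tfrac25,\ \tfrac13,\dots,$$
and we locate every step. The observation of [1] is correct for slab bounds, but those bounds can exceed the attainable error by a factor of order $A^2$. Our lower bounds use nested clusters, in the spirit of the sharpness examples for [5]. Our upper bounds use an exchange argument on a hierarchy of clusters. The strategy of first reducing to boundedly many points, and then refining the count, follows Shvartsman [7].

Section II defines the loss. Section III gives the main theorem and the extremal formations. Section IV treats tracking, Section V gives examples, and Section VI concludes. The upper bound is proved in the Appendix.

## II. PROBLEM FORMULATION

Place one agent at the origin, and let $X\subset\mathbb R^d\setminus\{0\}$ be the finite set of positions of its neighbours. The unit of length is the safety distance.

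**Assumption 1 (Formation).** The set $X$ spans $\mathbb R^d$, distinct points of $X\cup\{0\}$ are at distance at least $1$, and $\|x\|\le A$ for all $x\in X$.

**Assumption 2 (Field).** The field is differentiable on $\mathbb R^d$ with $L$-Lipschitz gradient, and its values are measured exactly.

Let $\mathcal F$ be the class of functions with $1$-Lipschitz gradient. For $S\subseteq X$ define
$$\rho(S)=\sup\{\|\nabla f(0)\|: f\in\mathcal F,\ f=0\text{ on }S\cup\{0\}\}.$$
This quantity is positive, and it is finite exactly when $S$ spans $\mathbb R^d$.

By the standard argument of optimal recovery, the best worst-case error attainable from the readings on $S\cup\{0\}$ lies between $L\rho(S)$ and $2L\rho(S)$. Indeed, no estimator can distinguish $Lf$ from $-Lf$ for $f$ as above. Conversely, the gradient of any interpolant in $L\mathcal F$ has error at most $2L\rho(S)$.

**Problem 1.** Determine the growth in $A$ of
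$$\Gamma_d(m,A)=\sup_X\ \min_{S\subseteq X,\ |S|\le m}\frac{\rho(S)}{\rho(X)},$$
where $X$ ranges over the formations satisfying Assumption 1.

Throughout, $c$ and $C$ denote positive constants depending only on $d$, and $B$ is the closed unit ball. If $f\in\mathcal F$ and $f(a)=f(b)=0$, Taylor's inequality gives
$$|\langle\nabla f(x),a-b\rangle|\le\big(\|x-a\|+\tfrac12\|a-b\|\big)\|a-b\|.\tag{1}$$
Fix a smooth cutoff $\chi$ that equals $1$ on $\frac14B$ and is supported in $\frac12B$. Put $\chi_R=\chi(\cdot/R)$. By the product rule, there is $C_0=C_0(d)$ such that
$$\operatorname{Lip}\nabla(\chi_R\psi)\le C_0\left(\operatorname{Lip}\nabla\psi+\frac{\|\nabla\psi(0)\|}{R}+\frac{|\psi(0)|}{R^2}\right).\tag{2}$$

We use two published extension results.

**Fact 1 (Wells [8], Le Gruyer [9]).** Let $Y$ be finite, and suppose that vectors $g_a$, $a\in Y$, satisfy
$$\|g_a-g_b\|\le M\|a-b\|,\qquad|\langle g_a,a-b\rangle|\le M\|a-b\|^2\tag{3}$$
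for all $a,b\in Y$. Then some $f\in5M\mathcal F$ vanishes on $Y$ and has $\nabla f(a)=g_a$ there.

This is a case of their criterion. For zero values and Lipschitz constant $\lambda$, the criterion reads $\frac12|\langle g_a+g_b,a-b\rangle|\le\frac\lambda4\|a-b\|^2-\frac1{4\lambda}\|g_a-g_b\|^2$.

**Fact 2 (Brudnyi–Shvartsman [5]).** There is $\gamma=\gamma(d)$ with the following property. A function on a finite subset of $\mathbb R^d$ extends to a member of $\gamma\mathcal F$ whenever each of its restrictions to at most $3\cdot2^{d-1}$ points extends to a member of $\mathcal F$.

This theorem is often stated with bounds on $f$ and $\nabla f$ as well. For finite sets, those bounds are removed by the rescaling $\tau^2f(\cdot/\tau)$ with $\tau$ small, followed by a cutoff.

## III. ZEROTH-ORDER NETWORK WITH A NEIGHBOUR BUDGET

We first compare the slab bound with $\rho$. Let
$$\beta(S)=\sup\{\|g\|:\ |\langle g,x\rangle|\le\tfrac12\|x\|^2\text{ for all }x\in S\}.$$
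The planar parallelogram bound of [1] equals $2L\min_{|S|=2}\beta(S)$.

**Proposition 1.** Under Assumption 1, some set $S$ of $d$ neighbours has $\beta(S)\le d\,\beta(X)$. Moreover,
$$\rho(X)\le\beta(X)\le5A^2\rho(X).$$

*Proof.* Following Auerbach's argument, choose $d$ of the vectors $2x/\|x\|^2$ with largest absolute determinant. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. This proves the first claim.

Inequality (1) gives $\rho\le\beta$. If $g$ lies in all the slabs, the constant field $g_a=g$ satisfies (3) on $X\cup\{0\}$ with $M=A^2$. Fact 1 then gives the last inequality. ∎

So $d$ neighbours always suffice for the slab bound, up to the factor $d$. To describe what happens for the attainable error, put
$$\Pi(D,h)=\max\Big\{n_1\cdots n_h:\ n_i\in\{1,2,\dots\},\ \sum_{i=1}^h(n_i-1)=D\Big\}.$$
The maximum is attained when the factors differ by at most one. For $d\ge3$ define
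$$\begin{aligned}
M_1&=d,\\
M_{2h-1}&=\Pi(d,h)&&(h\ge2),\\
M_{2h}&=\max\{\Pi(d,h),\ 2\Pi(d-2,h)\}&&(h\ge1).
\end{aligned}$$
This sequence is nondecreasing, since $\Pi(d,h+1)\ge\max\{\Pi(d,h),3\Pi(d-2,h)\}$. It has $M_2=2d-2$ and $M_{2d-3}=3\cdot2^{d-2}$.

Hence every budget $d\le m<3\cdot2^{d-2}$ determines a unique $j=j(d,m)\in\{1,\dots,2d-4\}$ with
$$M_j\le m<M_{j+1}.$$
In the plane the only budget in this range is $m=2$, and we set $j(2,2)=2$.

**Theorem 1.** Let $d\ge2$, $d\le m<3\cdot2^{d-2}$ and $j=j(d,m)$. For all $A\ge1$,
$$c\,A^{2/j}\le\Gamma_d(m,A)\le C\,A^{2/j}.$$

*Proof.* The upper bound is proved in Appendix A. For large $A$, the lower bound follows from Theorem 2 below, with $K$ a suitable constant multiple of $A^{2/j}$. For bounded $A$ it follows from $\Gamma_d\ge1$. ∎

**Theorem 2.** Let $d,m,j$ be as in Theorem 1. For every sufficiently large $K$ there is a formation $X$ that satisfies Assumption 1 with $A=CK^{j/2}$ and has
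$$\rho(X)\le CK^{j/2},\qquad\rho(S)\ge cK^{j/2+1}\quad\text{for all }S\subseteq X,\ |S|\le m.$$

*Proof.* A *cell of scale $E$* is a finite set $Z$ of points $(y,t)\in\mathbb R^{D-1}\times\mathbb R$, together with a family of subsets called *damaged*, with the following properties.

- **(Z1)** The $y$-components are at mutual distance at least $1$, and $Z\subset(CE/\sqrt K)B$.
- **(Z2)** Every $f\in\mathcal F$ vanishing on $Z$ has $\|\nabla f(0)\|\le CE$.
- **(Z3)** Every damaged subset lies on a graph $t=\varphi(y)$, where $\varphi$ is supported in $\frac E2B$ and $\operatorname{Lip}\nabla\varphi\le C/(KE)$.

The construction has at most $d$ stages, so its constants depend only on $d$. We take $K$ large enough that (Z1) always gives $Z\subset\frac E4B$.

*Seeds.* For $q\ge1$, consider the $q+2$ points
$$(0,0),\quad(e_1,0),\ \dots,\ (e_q,0),\quad(-e_1-\dots-e_q,\ 1/E)$$
of $\mathbb R^q\times\mathbb R$. Applying (1) at the origin bounds the first $q$ partial derivatives by $1/2$, and then the last by $CE$. This gives (Z2). We use two versions, and both satisfy (Z1).

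(a) Take $E=K$, and call every proper subset damaged. Any $q+1$ of the $y$-components are affinely independent. A damaged subset therefore lies on the graph of an affine function with coefficients at most $C/E$. Multiply this function by $\chi_E$. By (2), the product has gradient Lipschitz constant at most $C/E^2=C/(KE)$.

(b) Take $q=1$ and $E=\sqrt K$, and call a subset damaged if it has at most one point. It lies on the graph of a constant of size at most $1/E$. After multiplication by $\chi_E$, (2) gives the constant $C/E^3=C/(KE)$.

*Replication.* Let $Z$ be a cell of scale $E$, and let $v_1,\dots,v_n\in\mathbb R^n$ have norm at most $C$. Form
$$Z'=\bigcup_{i=1}^n\{(y+iEe_1,\ tv_i):(y,t)\in Z\}\subset\mathbb R^{D-1}\times\mathbb R^n,$$
with coordinates $(y,z)$. This multiplies the number of points by $n$ and raises the dimension by $n-1$. Call a subset of $Z'$ damaged if its part in some copy is damaged.

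The set $Z'$ lies in $CE\cdot B$. Its $y$-components are at distance at least $1$ from each other and from $0$. If $f\in\mathcal F$ vanishes on $Z'$, apply (Z2) to a constant multiple of $f(y+iEe_1,tv_i)$, and then move from $(iEe_1,0)$ to the origin. This gives
$$\|\nabla_yf(0)\|\le CE,\qquad|\langle\nabla_zf(0),v_i\rangle|\le CE\quad(1\le i\le n).\tag{4}$$
If the part in copy $i$ is damaged, let $\varphi_i(y)=\varphi(y-iEe_1)$, with $\varphi$ from (Z3). Then $\varphi_i$ vanishes near $0$ and on all the other copies.

*Intermediate stage.* Choose
$$v_i=e_i\quad(i<n),\qquad v_n=e_1+\dots+e_{n-1}+e_n/K.$$
We claim that $Z'$ is a cell of scale $E'=KE$, with $z_n$ as its last coordinate. Property (Z1) was just checked, and (Z2) follows from (4).

A subset damaged in copy $i$ lies on the graph $z_n=\psi$, where
$$\psi=\frac{\varphi_n(y)}K\quad\text{if }i=n,\qquad\psi=\frac{z_i-\varphi_i(y)}K\quad\text{if }i<n.$$
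In the second case, both $z_n$ and $\psi$ equal $t/K$ on copy $n$, and both vanish at every other retained point. In either case,
$$\psi(0)=0,\qquad\|\nabla\psi(0)\|\le1/K,\qquad\operatorname{Lip}\nabla\psi\le C/(KE').$$
By (2), the function $\chi_{E'}\psi$ verifies (Z3).

*Final stage.* Choose $v_i=e_i$ for every $i$, and put $X=Z'$. By (4), $\rho(X)\le CE$. In particular, $X$ spans the space.

If $S$ is damaged in copy $i$, then $z_i-\varphi_i(y)$ vanishes on $S\cup\{0\}$. Its gradient has norm $1$ at the origin and Lipschitz constant at most $C/(KE)$. Hence $\rho(S)\ge cKE$.

*Counting.* Use $h-1$ intermediate stages and one final stage, with factors $n_1,\dots,n_h$.

If $j=2h$, start from seed (a). The last scale is $E=K^h=K^{j/2}$, and every proper subset of $X$ is damaged. With $n_0=q+2$, there are $n_0n_1\cdots n_h$ points in dimension $\sum_{i=0}^h(n_i-1)$. For $d\ge3$ we have $h+1<d$, so a maximiser of $\Pi(d,h+1)$ has a factor of at least $3$, which we use as $n_0$. Then $|X|=M_{j+1}>m$. For $d=2$, take $n_0=3$ and $n_1=1$.

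If $j=2h-1$, start from seed (b). The last scale is $E=K^{h-1/2}=K^{j/2}$. In dimension $d$ we obtain $\Pi(d-2,h)$ copies of the seed. The inequalities $M_j\le m<M_{j+1}$ force $m<2\Pi(d-2,h)$. So any $m$ points include at most one point of some copy of the seed, and they form a damaged set. ∎

**Remark 1.** Choosing the $m$ neighbours adaptively does not avoid Theorem 2. On the zero field, a deterministic rule reads some set $S$. It then reads the same set on every field that vanishes on $S\cup\{0\}$.

## IV. OPTIMIZATION IN FORMATION

We now translate these errors into tracking radii. As in [1], let the fields $f_k$ satisfy Assumption 2, with minimum values $f_k^*$ and nonempty minimiser sets $\mathcal X_k^*$.

**Assumption 3 (Polyak–Łojasiewicz condition and drift).** There is $s>0$ such that, for all $k$ and $x$,
$$\|\nabla f_k(x)\|^2\ge2s(f_k(x)-f_k^*),\qquad|f_{k+1}(x)-f_k(x)|\le\eta_0,\qquad|f_{k+1}^*-f_k^*|\le\eta^*.$$

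Put $\kappa=L/s$. Suppose that the formation translates rigidly with the agent, whose position is $x_k$, and that the agent reads a fixed set $S$ of neighbours.

**Proposition 2.**

(i) Let $S$ span $\mathbb R^d$, and let $\Lambda_k$ be the gradient at $x_k$ of any function in $L\mathcal F$ that interpolates the current readings. Under Assumptions 2 and 3, the law $x_{k+1}=x_k-\Lambda_k/L$ satisfies
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\mathcal X_k^*)^2\le4\kappa^2\rho(S)^2+\frac{2\kappa(\eta_0+\eta^*)}s.$$

(ii) Let $\kappa\ge24$, and let $X$ be the formation of Theorem 2 with $K$ sufficiently large. For every $S\subseteq X$ with $|S|\le m$, there is a static field that satisfies Assumptions 2 and 3, is constant on $S\cup\{0\}$, and has
$$\operatorname{dist}(0,\mathcal X^*)\ge c\,\kappa A^{2/j}\rho(X).$$

*Proof.* See Appendix B. ∎

On static fields, reading every neighbour therefore guarantees the radius $2\kappa\rho(X)$. Reading the best $m$ guarantees $C\kappa A^{2/j}\rho(X)$. By (ii), the factor $A^{2/j}$ cannot be improved for laws that stay still when all their readings agree, such as descent along a simplex gradient. Part (ii) does not apply to controllers that keep exploring in that situation.

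## V. EXAMPLES

The table lists the budgets $m$ at which each loss in Theorem 1 occurs.

| $d$ | $A^2$ | $A$ | $A^{2/3}$ | $A^{1/2}$ | $A^{1/3}$ | $A^{1/4}$ |
|---|---|---|---|---|---|---|
| 2 | | 2 | | | | |
| 3 | 3 | 4–5 | | | | |
| 4 | 4–5 | 6–8 | | 9–11 | | |
| 5 | 5–7 | 8–11 | | 12–17 | 18–23 | |
| 6 | 6–9 | 10–15 | 16–17 | 18–26 | 27–35 | 36–47 |

For fixed $h$ and $d\to\infty$, we have $M_{2h-1}\sim(d/h)^h$ and $M_{2h}\sim2(d/h)^h$. Each exponent $2/j$ therefore occurs in all sufficiently high dimensions.

For a planar example, let $N\ge2$ and
$$X=\{(N,0),\ (N+1,0),\ (N-1,1/N)\},\qquad A=N+1.$$

- **All three neighbours.** Applying (1) at $(N,0)$ and moving to the origin gives $\rho(X)\le2N+1$.
- **Any pair.** One pair does not span. Each of the other two lies, together with the origin, on a circle of radius $r\ge N(N-1)/2$. If $z$ is its centre, the function $(\|x-z\|^2-r^2)/2$ shows that $\rho(S)\ge N(N-1)/2$.
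- **Slabs.** The vector $(0,N(N-1)^2/2)$ lies in all three slabs, so $\beta(X)\ge N(N-1)^2/2$.

For $N=100$ these three bounds are $201$, $4950$ and $490050$.

The factor $A^2$ in Proposition 1 is thus of the right order in the plane. The same holds for $d\ge3$, by Theorem 1 with $m=d$ and the inequality $\min_{|S|=d}\rho(S)\le d\,\beta(X)$.

## VI. CONCLUSION

We have determined, up to constants depending on the dimension, the worst-case cost of reading only $m$ neighbours for $d\le m<3\cdot2^{d-2}$. The slab bound of [1] can be improved by a factor of order $A^2$, and by no more. The integers $M_j$ give the exact budgets at which successive parts of this improvement can be guaranteed. The upper bound uses compactness and does not give explicit constants. Explicit constants, efficient selection rules and noisy measurements are not treated here.

## APPENDIX

### A. Proof of the upper bound in Theorem 1

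**Step 1: Reduction to a small formation.** We show that $X$ can be replaced by a subset, increasing $\rho$ by at most a constant factor, so that
$$|X|\le C,\qquad\max_{x\in X}\|x\|\le C\rho(X).\tag{5}$$

Fix a coordinate $i$. Suppose that for every $S\subseteq X$ with $|S|\le3\cdot2^{d-1}$, some $f_S\in\mathcal F$ vanishes on $S\cup\{0\}$ and has $\partial_if_S(0)>2\gamma\rho(X)$. Prescribe the value $0$ on $X\cup\{0\}$ and the value $2\gamma\rho(X)\tau$ at $\tau e_i$. For small $\tau>0$, multiples of the $f_S$ by factors in $[0,1]$ verify the hypothesis of Fact 2. The resulting extension gives
$$2\gamma\rho(X)\tau\le\gamma\rho(X)\tau+\gamma\tau^2/2,$$
which is false for small $\tau$. So some such $S$ forces $|\partial_if(0)|\le2\gamma\rho(X)$. Replace $X$ by the union of these $d$ sets.

Next let $R=3C_0\rho(X)$ and $X'=X\cap RB$. If $\rho(X')>R$, some $f\in\mathcal F$ vanishes on $X'\cup\{0\}$ and has $\|\nabla f(0)\|=R$. By (2), $\chi_Rf\in2C_0\mathcal F$, and this function vanishes on $X\cup\{0\}$. Hence $R\le2C_0\rho(X)$, a contradiction. So $\rho(X')\le R$, and replacing $X$ by $X'$ gives (5).

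We may also decrease $A$ to $\max_{x\in X}\|x\|$.

**Step 2: Passing to a limit.** Suppose that the upper bound fails. Then there is a sequence of formations of the same cardinality, satisfying (5), along which
$$\min_{|S|\le m}\frac{\rho(S)}{A^{2/j}\rho(X)}\to\infty.\tag{6}$$
Take their ultraproduct along a nonprincipal ultrafilter [11]. This is a set $X$, of the same finite cardinality, in the hyperreal space ${}^*\mathbb R^d$. Functions now mean ultraproducts of functions, and (1) and Fact 1 hold by transfer.

Write $a\lesssim b$ if $a\le nb$ for some ordinary integer $n$, and let $\mathcal O=\{a:|a|\lesssim1\}$. Put
$$K=A^{2/j},\qquad E=\rho(X),\qquad Y=X\cup\{0\}.$$
By (5), $A\lesssim E$. To contradict (6), it suffices to find $S\subseteq Y$ with $|S\setminus\{0\}|\le m$ such that every $f\in\mathcal F$ vanishing on $S$ has $\|\nabla f(0)\|\lesssim KE$.

**Step 3: Linear algebra.** A *lattice* is the set of $\mathcal O$-linear combinations of a finite list of vectors in ${}^*\mathbb R^d$. For a lattice $W$ and $r>0$, put
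$$\mathcal B(r)=\{v:\|v\|\lesssim r\},\qquad W^\circ=\{g:\langle g,v\rangle\in\mathcal O\text{ for all }v\in W\}.$$
Let $\operatorname{rk}_rW$ be the largest number of mutually orthogonal vectors of length $r$ in $W$.

Apply Gram–Schmidt with pivoting to the generators. At each step choose a generator $w_t$ whose residual is largest up to a factor in $\mathcal O$, and stop when all residuals vanish. Write the residual of $w_t$ as $\mu_tu_t$, with $\|u_t\|=1$ and $\mu_t>0$. Then $\mu_{t+1}\lesssim\mu_t$, and every generator $w$ has $|\langle w,u_t\rangle|\lesssim\mu_t$. By triangularity, $w_1,\dots,w_t$ generate the same lattice as $\mu_1u_1,\dots,\mu_tu_t$. Hence
$$W=\bigoplus_t\mathcal O\mu_tu_t.$$
This diagonal form shows that $W\cap\mathcal B(r)$ is a lattice, and that
$$\operatorname{rk}_rW=\#\{t:r\lesssim\mu_t\},\qquad W^{\circ\circ}=W,\qquad(W\cap\mathcal B(r))^\circ=W^\circ+\mathcal B(1/r).\tag{7}$$

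A *goal of order $q\ge1$ and threshold $r$* for $W$ is one of the following properties of sublattices $W'\subseteq W$:

- **(G1)** $\operatorname{rk}_rW'\ge q$.
- **(G2)** $g\notin(W'\cap\mathcal B(r))^\circ$, for a fixed vector $g$. This type is allowed only when $\operatorname{rk}_rW\le q-1$.

Both properties are preserved when $W'$ is enlarged.

**Lemma 1 (Exchange).** Suppose that a finite list generates a sublattice $W'$ meeting a goal of order $q$ and threshold $r$.

(a) At most $q$ members of the list suffice to meet the goal.

(b) Suppose also that $W'\subseteq\mathcal B(R)$ with $r\lesssim R$, and that a sublattice $W''\subseteq W'$ has $\operatorname{rk}_RW''\ge p$, where $p\le q$. Then $W''$ and at most $q-p$ members of the list suffice.

*Proof.* Pivot on the list. For (G1), the first $q$ pivots suffice.

For (G2), let $t=\operatorname{rk}_rW'\le q-1$. The lattice $W'\cap\mathcal B(r)$ is generated by $ru_1,\dots,ru_t$ and the residuals of all the generators after $t$ steps. One of these vectors has inner product with $g$ outside $\mathcal O$. It lies in the lattice generated by the first $t$ pivots and at most one more generator. This proves (a).

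For (b), add to the list $p$ orthogonal vectors of length $R$ from $W''$. They are admissible as the first $p$ pivots, so they are among the at most $q$ vectors selected above. ∎

**Step 4: The lattices of a formation.** Write $j=2h-1$ or $j=2h$. Put $\ell_1=\sqrt K$ if $j$ is odd and $\ell_1=K$ if $j$ is even. Let $\ell_{i+1}=K\ell_i$, so that $\ell_h=A$.

The relation $\|a-b\|\lesssim\ell_i$ is an equivalence relation on $Y$. Call its classes *$i$-clusters*. The set $Y$ is a single $h$-cluster.

For $S$ inside a $1$-cluster, let $W_1(S)$ be generated by the following vectors, taken over distinct $a,b\in S$:
$$a-b\quad(j\text{ odd}),\qquad\frac{a-b}{\|a-b\|}\quad(j\text{ even}).$$
For $S$ inside an $(i+1)$-cluster, define two kinds of *blocks* $T\subseteq S$, each with a lattice $U(T)\subseteq\mathcal B(1/\ell_i)$:

- a subset of one $i$-cluster, with $U(T)=W_i(T)\cap\mathcal B(1/\ell_i)$;
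- a pair $\{a,b\}$ from different $i$-clusters, with $U(T)=\mathcal O\,(a-b)/\|a-b\|^2$.

Let $W_{i+1}(S)$ be the sum of the lattices of all these blocks. Each $W_i$ is monotone in $S$.

**Lemma 2 (Comparison).** Let $S$ lie in an $i$-cluster.

(a) If $f\in\mathcal F$ vanishes on $S$ and $x$ belongs to that cluster, then $|\langle\nabla f(x),v\rangle|\lesssim K$ for all $v\in W_i(S)$.

(b) If $g\in W_i(S)^\circ$, there are vectors $g_a$, $a\in S$, that satisfy (3) with $M\lesssim1$ and have $\|g_a-g\|\lesssim\ell_i$.

*Proof.* (a) For $i=1$, inequality (1) gives $|\langle\nabla f(x),a-b\rangle|\lesssim\ell_1\|a-b\|$. This proves the claim for both choices of $\ell_1$.

In passing from $i$ to $i+1$, moving the base point costs $\lesssim\ell_{i+1}\|v\|\lesssim K$ for $v$ in the lattice of a block of the first kind. For a block of the second kind, (1) gives the bound $\ell_{i+1}/\|a-b\|\lesssim K$.

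(b) For $i=1$, take $g_a=g$ and use $\|a-b\|\ge1$.

Now let $g\in W_{i+1}(S)^\circ$. For each $i$-cluster $Q$, (7) provides a vector of $W_i(S\cap Q)^\circ$ at distance $\lesssim\ell_i$ from $g$. Induction gives a field on $S\cap Q$ with $\|g_a-g\|\lesssim\ell_i$. If $a$ and $b$ lie in different $i$-clusters, then $\ell_i\le\|a-b\|$. Hence $\|g_a-g_b\|\lesssim\|a-b\|$ and
$$|\langle g_a,a-b\rangle|\lesssim|\langle g,a-b\rangle|+\ell_i\|a-b\|\lesssim\|a-b\|^2.\qquad∎$$

**Step 5: Selecting points.** Define
$$F_1(q)=\begin{cases}q+1,&j\text{ odd},\\ \max\{q+1,\,2q-2\},&j\text{ even},\end{cases}\qquad F_{i+1}(q)=\max_{1\le p\le q}(q-p+1)F_i(p).$$
These functions are nondecreasing in $q$ and $i$, and $F_i(1)=2$.

**Lemma 3 (Selection).** Let $S$ lie in an $i$-cluster. Suppose that $W_i(S)$ meets a goal of order $q$ and threshold $r\lesssim1/\ell_i$. Then $W_i(S')$ meets it for some $S'\subseteq S$ with $|S'|\le F_i(q)$.

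*Proof.* *Base case, $j$ odd.* Fix any $a_0\in S$, and apply Lemma 1(a) to the generators $a-a_0$.

*Base case, $j$ even.* We may assume that $S$ is minimal. By Lemma 1(a), the unit vectors along the edges of some graph $G$ with at most $q$ edges meet the goal. By minimality, these edges cover $S$.

Suppose that $|S|>\max\{q+1,2q-2\}$. Then $G$ has exactly $q$ edges. It is either a matching with at least two edges, or a two-edge path together with a nonempty matching. Let $b$ be an endpoint of an isolated edge. Let $a$ be the middle vertex of the path if there is one, and otherwise an endpoint of another edge. Every edge of $G$ then has an endpoint of degree one outside $\{a,b\}$.

Add the unit vector along $a-b$ to the list, and apply Lemma 1(b) to the lattice it generates, with $R=1$ and $p=1$. This vector and at most $q-1$ edges of $G$ meet the goal. They omit a point of $S$, contradicting minimality.

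*Induction from $i$ to $i+1$.* Put $R=1/\ell_i$. The *rank* of a block is $p(T)=\operatorname{rk}_RU(T)$. For a block of the first kind this equals $\operatorname{rk}_RW_i(T)$. Call $T$ *light* if
$$|T|\le F_i(p(T)+1).$$
Blocks of the second kind have rank zero and are light.

We first show that the light blocks generate $W_{i+1}(S)$. By induction on $|T|$, it is enough to show that $U(T)=\sum_{T'\subsetneq T}U(T')$ whenever $T$ is not light. If this equality failed, (7) would give a vector $g$ lying in every $U(T')^\circ$ but not in $U(T)^\circ$. This defines a goal of type (G2) for $W_i(T)$, with order $p(T)+1$ and threshold $R$. By the lemma at level $i$, a subset of size at most $F_i(p(T)+1)<|T|$ meets it. This contradicts the choice of $g$.

Choose a family $\mathcal T$ of light blocks whose lattices together meet the given goal. Take it with the fewest members, say $n$, and subject to this with the least total size $\sum_{T\in\mathcal T}|T|$. Let $p$ be the largest rank of a member. There are three cases.

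*Case 1: $p\ge q$.* Since $r\lesssim R$, the goal must be of type (G1). By the lemma at level $i$, a member of rank $p$ has a subset of rank at least $q$ and size at most $F_i(q)$. That subset suffices.

*Case 2: $p<q$ and $n\le q-p$.* The union of $\mathcal T$ suffices, since its size is at most
$$(q-p)F_i(p+1)\le F_{i+1}(q).$$

*Case 3: $p<q$ and $n>q-p$.* Lemma 1(a) gives $n\le q$, so $p\ge1$. Let $T$ be any member of rank $p$. By the lemma at level $i$, it has a subset $T'$ of rank $p$ with $|T'|\le F_i(p)$. In particular, $T'$ is light.

By Lemma 1(b), $T'$ and at most $q-p$ members of $\mathcal T$ meet the goal. These members cannot include $T$, since $T'$ would then be redundant and we would have $n\le q-p$. Minimality of $n$ now shows that $n=q-p+1$, and that these members are exactly those other than $T$. Minimality of the total size gives $|T|\le|T'|\le F_i(p)$.

Members of rank less than $p$ also have size at most $F_i(p)$, because they are light. So the union of $\mathcal T$ has size at most
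$$(q-p+1)F_i(p)\le F_{i+1}(q).\qquad∎$$

**Step 6: Completion.** Let $g\in W_h(Y)^\circ$, and let $(g_a)$ be the field given by Lemma 2(b). By Fact 1, its value at the origin satisfies $\|g_0\|\lesssim E$. Hence $\|g\|\lesssim E+A\lesssim E$. The diagonal form of $W_h(Y)$ now gives $\operatorname{rk}_{1/E}W_h(Y)=d$.

Since $1/E\lesssim1/\ell_h$, Lemma 3 gives $S\subseteq Y$ with
$$|S|\le F_h(d),\qquad\mathcal B(1/E)\subseteq W_h(S).$$
By Lemma 2(a), every $f\in\mathcal F$ vanishing on $S$ has $\|\nabla f(0)\|\lesssim KE$.

It remains to count the neighbours in $S$. Unfolding the recursion, $F_h(d)$ is the maximum of $F_1(p)\,n_2\cdots n_h$ over positive integers with $p+\sum_{i\ge2}(n_i-1)=d$. When $F_1(p)=p+1$, put $n_1=p+1$. When $F_1(p)=2p-2$, put $n_1=p-1$. This gives
$$F_h(d)\le\begin{cases}\Pi(d,h),&j\text{ odd},\\ \max\{\Pi(d,h),\ 2\Pi(d-2,h)\},&j\text{ even}.\end{cases}$$
So $|S|\le M_j\le m$ whenever $d\ge3$ and $j\ge2$.

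If $j=1$, take $a_0=0$ in the base case of Lemma 3. This selects at most $d$ neighbours.

If $d=2$, then $|S|\le3$, and we are done unless $S$ consists of three neighbours. In that case, Lemma 1(a) gives two edges $\{a,b\}$ and $\{a',b\}$ that meet the goal. Add $b/\|b\|$ to the list, and apply Lemma 1(b) to the lattice it generates, with $R=1$ and $p=1$. Then $\{0,b,a\}$ or $\{0,b,a'\}$ meets the goal.

In every case at most $m$ neighbours are used, which contradicts (6). ∎

### B. Proof of Proposition 2

(i) This is the inexact descent argument of [1]. The estimation error is at most $\delta=2L\rho(S)$, so
$$f_k(x_{k+1})\le f_k(x_k)-\frac{\|\nabla f_k(x_k)\|^2}{2L}+\frac{\delta^2}{2L}.$$
With $\Delta_k=f_k(x_k)-f_k^*$, Assumption 3 gives
$$\Delta_{k+1}\le(1-1/\kappa)\Delta_k+\frac{\delta^2}{2L}+\eta_0+\eta^*.$$
Thus $\limsup\Delta_k\le\delta^2/(2s)+\kappa(\eta_0+\eta^*)$. The Polyak–Łojasiewicz condition implies $\operatorname{dist}(x_k,\mathcal X_k^*)^2\le2\Delta_k/s$ [10], which gives the claim.

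(ii) By Theorem 2, $X\subset RB$ with $R=CK^{j/2}$, and $\rho(S)>H$ with $H=cK^{j/2+1}$. For large $K$ we have $H\ge4C_0R$.

Choose $f\in\mathcal F$ vanishing on $S\cup\{0\}$ with $\nabla f(0)=Hu$, where $\|u\|=1$. Put
$$\psi=\chi_{4R}\cdot\big(f/H-\langle u,\cdot\rangle\big),\qquad\zeta=\langle u,\cdot\rangle+\psi.$$
Then $\zeta$ vanishes on $S\cup\{0\}$. By (2), $\operatorname{Lip}\nabla\psi\le C_0/H$. Since $\nabla\psi(0)=0$ and $\psi$ is supported in $2RB$, we have $\frac12\le\|\nabla\zeta\|\le\frac32$ everywhere.

Define
$$F=2s(\zeta-D)^2,\qquad D=\frac{\kappa H}{8C_0}.$$
This field is constant on $S\cup\{0\}$, has minimum $0$, and satisfies $\|\nabla F\|^2\ge2sF$. On the support of $\psi$ we have $|\zeta|\le3R$. The gradient of $F$ is locally Lipschitz, and almost everywhere
$$\|\nabla^2F\|\le4s\left(\frac94+\frac{(D+3R)C_0}H\right)\le12s+\frac L2\le L.$$
So $F$ satisfies Assumptions 2 and 3. Every minimiser has $\zeta=D$, and is therefore at distance at least
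$$\tfrac23D\ge c\,\kappa K^{j/2+1}\ge c\,\kappa A^{2/j}\rho(X)$$
from the origin. ∎
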